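# When Is the Shapley Value of Constants Tractable? The Case of Extension-Closed Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Shapley value can share the credit for a query answer among the constants of a database instead of its facts. We ask for which queries this value is computable in polynomial time. We study Boolean queries preserved under induced extensions, a class that contains all monotone queries and all unions of conjunctive queries with safe negation and inequalities. For decidable queries of this class, and assuming FPT ≠ #W[1], the problem is tractable exactly when the query is a conjunction of sentences $\forall\bar x\,\exists y\,\varphi$ with $\varphi$ quantifier-free and a *single* existential quantifier. In three subclasses all other cases are #P-hard: homomorphism-closed queries (constants allowed), connected constant-free queries, and unions of conjunctive queries with safe negation and inequalities. For the first two, hardness holds even without exogenous constants. Under the Exponential Time Hypothesis, no FP/#P dichotomy holds for all monotone queries. As a byproduct, counting the induced subgraphs of a given size that have a fixed nontrivial hereditary property is #P-hard.

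## 1 Introduction

The Shapley value is a standard measure of how much a piece of data contributes to a query answer. Its complexity has mostly been studied with the *facts* of a database as players [3, 11, 15]. Often one would rather score entities, such as an author or a node of a network, each of which occurs in many facts. Bienvenu, Figueira and Lafourcade [1, §6.4] therefore introduced the Shapley value of *constants*. A set of constants wins their game if the sub-database it induces satisfies the query.

Little is known about the complexity of this value. For homomorphism-closed queries, [1] shows that it is equivalent to a counting problem, but does not classify that problem. Khalil and Kimelfeld [9] prove hardness for the nodes of a graph database under conjunctive regular path queries with sufficiently long words. Their classification is incomplete even for a single path atom.

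Which queries are tractable when constants are the players? In particular, can constants ever be easier to score than facts? We study these questions for the *extension-closed* queries, which stay true when new constants arrive together with their facts. This is the natural notion of monotonicity for the new game, and it allows negated atoms.

### Contributions

Our main result (Theorem 4.1) is a logical description of the tractable queries. Call a query $\forall^*\exists$ if it is a conjunction of sentences with any number of universal quantifiers followed by one existential quantifier. An extension-closed $\forall^*\exists$ query is tractable, and every other decidable extension-closed query is #W[1]-hard. For three large subclasses we strengthen this to #P-hardness (Theorem 4.6).

| Extension-closed queries | If $\forall^*\exists$ | Otherwise | Shapley hardness shown without exogenous constants |
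|---|---|---|---|
| decidable | FP | #W[1]-hard | no |
| bounded, e.g. UCQs with safe negation and $\neq$ | FP | #P-hard | no |
| homomorphism-closed, constants allowed | FP | #P-hard | yes |
| connected and constant-free | FP | #P-hard | yes |

The same classification holds for fixed-size counting, whose lower bounds never need exogenous constants. The results are stated in Section 4 and the key lemmas are proved in Section 5.

Section 6 draws further consequences. The criterion is decidable for UCQs with safe negation and inequalities. For decidable extension-closed queries, tractability for constants implies tractability for facts, unless FPT = #W[1]. Under the Exponential Time Hypothesis (ETH), some monotone query has intermediate complexity, so the first row of the table cannot be strengthened to #P-hardness. Finally, we obtain a counting version of the Lewis–Yannakakis theorem [10].

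## 2 Preliminaries

We fix a finite relational schema, with arities between $1$ and $r$, and a countably infinite set of constants. A *database* $D$ is a finite set of facts. We write $D|_V$ for the set of facts of $D$ whose constants all lie in $V$.

**Query languages.** A *query* $q$ is a Boolean property of databases. It comes with a finite set $C$ of constants and is invariant under permutations of the constants that fix $C$ pointwise. It is *extension-closed* if $D|_V\models q$ implies $D\models q$ for all $V\supseteq C$. Every monotone query is extension-closed. So is every *UCQ¬*, that is, every union of conjunctive queries with negated atoms and inequalities in which each variable of a disjunct occurs in a positive atom of that disjunct.

**From now on, all queries are extension-closed.** We single out three subclasses.

- $q$ is *$C$-hom-closed* if it is preserved by homomorphisms that fix $C$. Examples are Datalog queries and unions of conjunctive regular path queries.
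- $q$ is *connected* if $C=\varnothing$ and the union of two databases that falsify $q$ and share no constant also falsifies $q$. For monotone constant-free queries this is the notion used in [1].
- $q$ is *bounded* if, for some $s$, whenever $D\models q$ there is a set $V$ of at most $s$ constants with $D|_{V\cup C}\models q$. Every UCQ¬ is bounded.

**Structures and types.** A *structure* is a finite or countable domain containing $C$, together with a set of facts over it. Elements need not occur in any fact. Substructures are always induced and contain $C$, and isomorphisms fix $C$. We use the same letter for a structure and its domain.

A *support* is a finite structure whose facts satisfy $q$. A *minimal support* is an inclusion-minimal database satisfying $q$. A structure is *negative* if none of its finite substructures is a support. By extension-closure, a finite structure is negative iff it is not a support.

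Let $X$ be a finite substructure of $U$ and let $v\in U\setminus X$. The *type* $\mathrm{tp}(v/X)$ is the set of facts of $U|_{X\cup\{v\}}$ that contain $v$, with $v$ replaced by a placeholder $*$. There are finitely many types over $X$. Let $T(U,X)$ be the set of types realized in $U\setminus X$, and $T^\infty(U,X)$ the set of those realized infinitely often. An *$(X,T)$-structure* is a finite structure that has $X$ as a substructure and whose other elements have types in $T$. Its facts with two or more elements outside $X$ are unconstrained.

**Reductions.** #P-hardness is meant under polynomial-time Turing reductions. We call a problem *#W[1]-hard* if, with an oracle for it, the $d$-cliques of a graph $H$ can be counted in time $f(d)\,|H|^{O(1)}$ for some computable $f$. Such a problem is not in FP unless FPT = #W[1] [5].

## 3 Studied Problems

The query is fixed. An instance consists of a database $D$ and a finite set $V=V_{\mathsf n}\uplus V_{\mathsf x}$ containing its constants. The *endogenous* constants $V_{\mathsf n}$ are the players, and the others are *exogenous*. A coalition $S\subseteq V_{\mathsf n}$ *wins* if $D|_{S\cup V_{\mathsf x}}\models q$, and *loses* otherwise.

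Unlike [1], we allow constants that occur in no fact. They leave the other Shapley values unchanged and alter the counts below by a binomial convolution, so they do not affect complexity.

### 3.1 Shapley Value Computation

The wealth of $S$ is $v(S)=[S\text{ wins}]-[\varnothing\text{ wins}]$. By Owen's formula [13], the Shapley value of a player $z$ is

$$\mathrm{Sh}(z)=\int_0^1\mathbb E\big[v(S_t\cup\{z\})-v(S_t)\big]\,dt, \tag{1}$$

where $S_t$ contains each other player independently with probability $t$. We write $\mathrm{SVC}^c_q$ for the problem of computing it, and $\mathrm{SVC}^{\mathsf n,c}_q$ for the restriction to $V_{\mathsf x}=\varnothing$.

### 3.2 Model Counting

The problem $\mathrm{FGMC}^c_q$ asks for the number of winning coalitions of a given size, and $\mathrm{FMC}^c_q$ is its restriction to $V_{\mathsf x}=\varnothing$. Knowing these numbers for all sizes is equivalent to knowing the *losing polynomial*

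$$F(t)=\sum_{S\text{ loses}}t^{|S|}(1-t)^{|V_{\mathsf n}|-|S|}.$$

### 3.3 Prior Work and Relations Between Problems

These four problems were defined in [1]. For constant-free hom-closed queries, that paper shows each Shapley problem to be equivalent to its counting counterpart. For a regular path query, [9] proves tractability when all words have length at most two, and hardness when some word has length at least four.

On graphs, $\mathrm{FMC}^c_q$ amounts to counting induced subgraphs with a hereditary property. For nontrivial properties, finding a largest such subgraph is NP-hard (Lewis and Yannakakis [10]), and the counting problem is #W[1]-hard (Focke and Roth [6]). Thus undirected graphs have no nontrivial tractable hereditary properties. Databases do, as Section 4.1 shows.

Besides compactness and the product Ramsey theorem [7], we use two published results.

- **Provan and Ball [14].** In bipartite graphs, counting independent sets and counting minimum-cardinality vertex covers are both #P-hard.
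- **Nisan and Szegedy [12].** A function $\{0,1\}^n\to\{0,1\}$ whose real multilinear polynomial has degree at most $m$ depends on at most $m2^m$ variables.

The next lemma collects standard arguments of the kind used in [1, 11].

**Lemma 3.1.** *Fix an integer $c\ge0$.*

1. *$\mathrm{SVC}^c_q$ reduces to $\mathrm{FGMC}^c_q$.*
2. *Let $V_1,\dots,V_m$ be sets of players. The number of losing $k$-coalitions that meet every $V_i$ can be computed from the numbers of losing $k$-coalitions in the $2^m$ instances obtained by deleting a union of the $V_i$. In particular, $m$ exogenous constants can be simulated by $2^m$ calls to $\mathrm{FMC}^c_q$.*
3. *A rational polynomial $F$ of degree at most $n$ can be computed in polynomial time from the numbers $\int_0^1t^c(1-t)^NF(t)\,dt$ for $0\le N\le n$.*
4. *The **edge game** of a bipartite graph $G$ has as players the vertices of $G$ and $c$ veto players. A coalition wins iff it contains all veto players and both ends of some edge. Computing Shapley values in these games is #P-hard.*

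*Proof.* (1) The integrand of equation (1) is the losing polynomial with $z$ deleted minus the one with $z$ exogenous.

(2) This is inclusion–exclusion. For the last sentence, make the exogenous constants players and let the $V_i$ be their singletons.

(3) The polynomials $(1-t)^N$ span those of degree at most $n$. If all the integrals vanish, then $\int_0^1t^cF^2\,dt=0$ and $F=0$. So the linear system is nonsingular.

(4) Add to $G$ a disjoint star with $N+1$ leaves. The Shapley value of a leaf is $\int_0^1t^{c+1}(1-t)^NI(t)\,dt$, where $I(t)$ is the probability that a $t$-random vertex set of $G$ is independent. Item 3 yields $I$, and $2^{|V(G)|}I(1/2)$ counts the independent sets. ∎

## 4 Main Results

### 4.1 One Existential Quantifier

A query is *$\forall^*\exists$* if there is a finite conjunction of sentences $\forall\bar x\,\exists y\,\varphi(\bar x,y)$ that holds in a finite structure exactly when that structure is a support. Here $\varphi$ is quantifier-free and may use equality and the constants of $C$. The tuple $\bar x$ may be empty.

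**Theorem 4.1.** *Let $q$ be an extension-closed query.*

1. *If $q$ is $\forall^*\exists$, then all four problems of Section 3 are in FP.*
2. *If $q$ is decidable and not $\forall^*\exists$, then $\mathrm{SVC}^c_q$, $\mathrm{FGMC}^c_q$ and $\mathrm{FMC}^c_q$ are #W[1]-hard.*

**Example.** The query "some manager supervises someone", $\exists x,y\;M(x)\wedge E(x,y)$, is #P-hard by Theorem 4.6 below. Its disjunction with "there are two managers" is tractable, because it is equivalent to

$$\exists y\,M(y)\ \wedge\ \forall x\,\exists y\,\big((M(y)\wedge y\ne x)\vee E(x,y)\big).$$

### 4.2 Kernels and Loose Supports

The proofs rest on two notions.

- A finite substructure $X$ of $U$ is a *kernel* of $U$ if no $(X,T(U,X))$-structure is a support. Given a kernel, one can certify that $q$ fails by looking at the remaining elements one at a time.
- A support is *loose* if it is an $(X,T^\infty(U,X))$-structure for some negative $U$ and some finite substructure $X$ of $U$. Its types can all be repeated without bound while $q$ stays false.

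**Lemma 4.2.**

1. *If $X$ is a kernel of $U$, then so is every finite $Y$ with $X\subseteq Y\subseteq U$.*
2. *If $X$ is a kernel of $U$ and $U'$ is a substructure of $U$, then $X\cap U'$ is a kernel of $U'$.*
3. *$q$ is $\forall^*\exists$ iff, for some $k$, every finite negative structure has a kernel with at most $k$ elements outside $C$.*
4. *If $q$ is not $\forall^*\exists$, then some negative structure has no kernel.*
5. *If $q$ has a loose support, then $q$ is not $\forall^*\exists$.*

The following three lemmas carry the complexity bounds. Theorem 4.1 follows from the first and third, together with Lemma 3.1(1).

**Lemma 4.3.** *If $q$ is $\forall^*\exists$, then $q$ is bounded and $\mathrm{FGMC}^c_q$ is in FP.*

**Lemma 4.4.** *If $q$ has a loose support, then $\mathrm{SVC}^c_q$ and $\mathrm{FMC}^c_q$ are #P-hard.*

**Lemma 4.5.** *If $q$ is decidable and not $\forall^*\exists$, then $\mathrm{SVC}^c_q$ and $\mathrm{FMC}^c_q$ are #W[1]-hard. The sizes passed to the $\mathrm{FMC}^c_q$ oracle are bounded by a computable function of the clique size.*

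### 4.3 FP/#P Dichotomies

**Theorem 4.6.** *Let $q$ be an extension-closed query that is $C$-hom-closed, connected or bounded. If $q$ is $\forall^*\exists$, then $\mathrm{SVC}^c_q$, $\mathrm{FGMC}^c_q$ and $\mathrm{FMC}^c_q$ are in FP. Otherwise they are #P-hard.*

*Moreover, a $C$-hom-closed query is $\forall^*\exists$ iff no fact of a minimal support contains two distinct constants outside $C$.*

*Proof.* By Lemmas 4.3 and 4.4, the dichotomy follows once we find a loose support whenever $q$ is not $\forall^*\exists$.

*Hom-closed queries.* Suppose first that no minimal support has such a fact. Let $U$ be negative and let $B$ be a $(C,T(U,C))$-structure. Send each element of $B\setminus C$ to an element of $U$ of the same type. This would map any minimal support contained in $B$ homomorphically into $U$, so $B$ is negative. Hence $C$ is a kernel of $U$, and $q$ is $\forall^*\exists$ by Lemma 4.2(3).

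Now let a fact of a minimal support $M$ contain distinct constants $a,b\notin C$. For a bipartite graph $G$, let $M_G$ consist of:

- the facts of $M$ that contain neither $a$ nor $b$;
- for each left vertex $u$, the facts that contain $a$ but not $b$, with $a$ renamed $u$;
- for each right vertex $v$, the facts that contain $b$ but not $a$, with $b$ renamed $v$;
- for each edge $uv$, the facts that contain both, with $a,b$ renamed $u,v$.

If $G$ has no edges, then $M_G$ maps homomorphically into a proper subset of $M$, so it is negative. Taking both sides of $G$ infinite shows that $M$ is loose, with $X$ consisting of $C$ and the constants of $M$ other than $a,b$. By Lemma 4.2(5), $q$ is not $\forall^*\exists$.

*Connected queries.* If $q$ is not $\forall^*\exists$, then by Lemma 4.2(3) some finite negative $U$ does not have $\varnothing$ as a kernel. So some $(\varnothing,T(U,\varnothing))$-structure is a support. It is loose, because the disjoint union of infinitely many copies of $U$ is negative.

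*Bounded queries.* By Lemma 4.2(4), take a negative $U$ without a kernel. Write it as a union of finite substructures $X_1\subseteq X_2\subseteq\cdots$. For each $n$, some $(X_n,T(U,X_n))$-structure is a support, and it has a substructure $B_n$ of bounded size that is a support.

Define $f_n:B_n\to U$ as follows. If $y\in X_n$, then $f_n(y)=y$. Otherwise $f_n(y)$ is an element of $U\setminus X_n$ with the same type over $X_n$ as $y$. After passing to a subsequence, $B_n\setminus C=\{y_{n,1},\dots,y_{n,m}\}$ for a fixed $m$, and each sequence $(f_n(y_{n,i}))_n$ is constant or injective. Let $Z$ consist of $C$ and the values of the constant sequences.

For large $n$ we have $Z\subseteq X_n$, so $Z$ is a substructure of both $B_n$ and $U$. Each $y\in B_n\setminus Z$ then belongs to an injective sequence. Only finitely many elements of $U\setminus Z$ have a type outside $T^\infty(U,Z)$. So for large $n$,

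$$\mathrm{tp}(y/Z)=\mathrm{tp}(f_n(y)/Z)\in T^\infty(U,Z).$$

Thus $B_n$ is loose. ∎

For instance, this settles the length-three case left open in [9].

**Corollary 4.7.** *Let $q=L(a,b)$ be a regular path query with $a\neq b$. Then $\mathrm{SVC}^c_q$ is #P-hard if $L$ contains a word of length at least three, and in FP otherwise.*

*Proof.* A simple path from $a$ to $b$ that spells such a word is a minimal support with an edge avoiding $a$ and $b$. If there is no such word, every fact of a minimal support contains $a$ or $b$. ∎

## 5 Proofs of Main Results

### 5.1 Proof of Lemma 4.2

(1) Every $(Y,T(U,Y))$-structure is an $(X,T(U,X))$-structure.

(2) Put $X'=X\cap U'$. Let $B$ be an $(X',T(U',X'))$-structure, renamed so that $B\cap X=X'$. Each $v\in B\setminus X'$ has the same type over $X'$ as some $v'\in U'\setminus X$. Add to $B$ the elements and facts of $X$, and give each $v$ the type of $v'$ over $X$. The result is an $(X,T(U,X))$-structure with $B$ as a substructure. So $B$ is negative.

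(3) Let $\neg q$ be a disjunction of sentences $\exists\bar x\,\forall y\,\psi$ with $|\bar x|\le k$. A finite negative $U$ satisfies one of them, with witnesses $\bar a$. Put $X=C\cup\bar a$. For $v\notin X$, the truth of $\psi(\bar a,v)$ depends only on the structure $X$ and on $\mathrm{tp}(v/X)$. So every $(X,T(U,X))$-structure satisfies the same sentence, and $X$ is a kernel.

Conversely, having a kernel with at most $k$ elements outside $C$ is expressed by a finite disjunction $\kappa_k$ of sentences $\exists\bar x\,\forall y\,\psi$. There is one disjunct for each pair $(X,T)$, up to isomorphism, such that $|X\setminus C|\le k$ and no $(X,T)$-structure is a support. It says that $C\cup\bar x$ induces $X$ and that every other $y$ has a type in $T$. A finite structure with a kernel is negative. So if all finite negative structures satisfy $\kappa_k$, then $\neg\kappa_k$ defines $q$.

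(4) Negativity is axiomatized by one universal sentence for each support. By (3), each $\neg\kappa_k$ has a negative model, and $\kappa_k$ implies $\kappa_{k+1}$. Compactness and the Löwenheim–Skolem theorem give a countable negative model of all the $\neg\kappa_k$.

(5) Let $B$ be loose, as witnessed by $U$ and $X$, with $B\setminus X=\{y_1,\dots,y_s\}$. Suppose $k$ is as in (3). Take a finite substructure $U'$ of $U$ containing $X$ and $k+s$ realizations of each $\mathrm{tp}(y_i/X)$. By (1), it has a kernel $Y\supseteq X$ with $|Y\setminus X|\le k$.

Choose distinct $y'_1,\dots,y'_s\in U'\setminus Y$ with these types. Change the facts over $X\cup\{y'_1,\dots,y'_s\}$ that contain at least two of the $y'_i$, so that this set induces a copy of $B$. The result is a support, but neither $Y$ nor any type over $Y$ has changed. This contradicts the choice of $Y$. ∎

### 5.2 Proof of Lemma 4.3

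A structure can have many kernels, so summing over kernels would count coalitions several times. Instead we extract one canonical substructure of bounded size.

Let $k$ be as in Lemma 4.2(3), and fix a linear order on the constants. For a finite structure $S$, put $X_0=C$. Let $X_{i+1}$ be $X_i$ together with the least element of each type in $T(S,X_i)$. The *summary* of $S$ is the substructure $X_{k+1}$. Its size is bounded in terms of $q$ alone, and it is its own summary.

**Claim 5.1.** *$S$ is negative iff its summary is negative.*

*Proof.* One direction is immediate. Suppose the summary is negative, and let $Z$ be a kernel of it with at most $k$ elements outside $C$. One of the $k+1$ layers $X_{i+1}\setminus X_i$ misses $Z$. By Lemma 4.2(2), the set $Z\cap X_{i+1}\subseteq X_i$ is a kernel of $X_{i+1}$. By Lemma 4.2(1), so is $X_i$. But $T(X_{i+1},X_i)=T(S,X_i)$ by construction, so $S$ is negative. ∎

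In particular $q$ is bounded. (This part also follows from Compton's preservation theorem for $\exists^*\forall^*$ sentences; see [8].)

Let $A$ be a structure that is its own summary, with stages $X_0,\dots,X_{k+1}$. Call an element $v\notin A$ of an extension of $A$ *dominated* if, for every $i\le k$, some element of $X_{i+1}\setminus X_i$ is smaller than $v$ and has the same type over $X_i$. This depends only on $v$ and $\mathrm{tp}(v/A)$. By induction on $i$:

$$\text{a finite extension $S$ of $A$ has summary $A$ iff every $v\in S\setminus A$ is dominated.} \tag{2}$$

Now take an instance. Branch on which players in $C$ belong to the coalition, and delete the facts containing those that do not. In each branch we may treat $C$ as exogenous. Put $p_v=t$ for players and $p_v=1$ for exogenous constants. By Claim 5.1 and (2),

$$F(t)=\sum_A\ \prod_{v\in A}p_v\prod_{\substack{v\in V\setminus A\\ v\text{ not dominated}}}(1-p_v),$$

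where $A$ ranges over the negative substructures of the instance that are their own summaries. There are polynomially many candidates for $A$, and their negativity can be read from a fixed finite table. ∎

### 5.3 Proof of Lemma 4.4

We simulate the edge game of a bipartite graph. The difficulty is that one new connection between two elements need not satisfy $q$, while many connections may interact. We start from a homogeneous negative structure and add star-shaped connections until one more is enough.

Choose a loose support $B$, with witnesses $U$ and $X$, such that $s=|B\setminus X|$ is as small as possible. Write $B\setminus X=\{y_1,\dots,y_s\}$. We have $s\ge2$, since otherwise $B$ would embed in $U$.

**Arrays.** Consider a domain made of $X$ and $s$ disjoint linearly ordered *columns*. The *pattern* of a potential fact records its relation name, the element of $X$ or the column at each position, and the comparisons ($<,=,>$) between arguments in the same column. There are finitely many patterns. For a set $\Pi$ of patterns, a *$\Pi$-array* is such a domain with exactly the facts whose pattern is in $\Pi$.

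**Claim 5.2.** *For some $\Pi$, every $\Pi$-array is negative, has $X$ as a substructure, and has only elements of type $\mathrm{tp}(y_i/X)$ in column $i$.*

*Proof.* Choose in $U$ disjoint infinite sets of realizations of the $s$ types, and order them. Colour each choice of $r$ elements from every set by the ordered structure it induces together with $X$. For every $n$, the product Ramsey theorem gives subsets of size $n+r$ on which the colour is constant. Discard the top $r$ elements of each subset.

The arguments of any remaining potential fact can be padded with discarded elements to $r$ per column. So the presence of that fact depends only on its pattern. Some set of patterns $\Pi$ arises for infinitely many $n$, and every finite $\Pi$-array embeds in $U$ over $X$. ∎

Fix this $\Pi$. Let $a$ be in column $1$ and $b$ in column $i\ge2$. To *link* $a$ to $b$ is to change the facts over $X\cup\{a,b\}$ that contain both $a$ and $b$, so that $a,b$ behave over $X$ as $y_1,y_i$ do in $B$. Different links affect disjoint sets of facts. A linked array is therefore determined by its ordered columns and its links. Deleting column elements leaves a linked array with the remaining links.

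**Words.** A *star* $\sigma=(\sigma_2,\dots,\sigma_s)\in\mathbb N^{s-1}$ consists of a *centre* in column $1$, linked to $\sigma_i$ *leaves* in each column $i\geq 2$. A *loner* is one unlinked element of some column $i\ge2$. A finite word $w$ of stars and loners defines a linked array $[w]$: the letters occupy disjoint elements, and in every column the elements of earlier letters come first. A set of letters is *safe* if $[w]$ is negative for all words $w$ over it.

The set of all letters is not safe. To see this, link one centre to infinitely many elements in each other column. Identifying the centre with $y_1$, this realizes every $\mathrm{tp}(y_i/X\cup\{y_1\})$ with $i\ge 2$ infinitely often. If this structure were negative, $B$ would be loose over $X\cup\{y_1\}$, contrary to the minimality of $s$. So $[\sigma]$ is a support for some finite star $\sigma$.

For $2\le\ell\le s$ and $j\in\mathbb N$, let $\Gamma(\ell,j)$ consist of all loners and all stars with $\sigma_\ell\le j$ and $\sigma_i=0$ for $i>\ell$. The set $\Gamma(2,0)$ is safe, because its words have no links. The increasing union $\bigcup_j\Gamma(\ell,j)$ equals $\Gamma(\ell+1,0)$ if $\ell<s$, and contains all letters if $\ell=s$. Since words are finite, there are $\ell$ and $j$ such that $\Gamma=\Gamma(\ell,j)$ is safe and $\Gamma(\ell,j+1)$ is not.

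Among the words over $\Gamma(\ell,j+1)$ that define a support, take one with the fewest occurrences of letters outside $\Gamma$. Write it as $w'\tau w''$ with $\tau\notin\Gamma$. Then $\tau_\ell=j+1$, and

$$[w'\tau w'']\text{ is a support, while }[w'\,w\,w'']\text{ is negative for all }w\in\Gamma^*. \tag{3}$$

Obtain $\sigma\in\Gamma$ from $\tau$ by removing one leaf in column $\ell$ and adding one spare leaf in each of the columns $2,\dots,\ell-1$. Let $\lambda$ be the loner of column $\ell$.

**The construction.** Let $G$ be a bipartite graph with $m$ left and $n$ right vertices. Start from $[w'\sigma^m\lambda^nw'']$. Identify the left vertices with the centres of the $m$ middle stars, and the right vertices with the $n$ middle loners. Link the two ends of every edge of $G$, and call the result $D_G$. Let $X^+$ consist of $X$ and the elements of $w'$ and $w''$. Its size does not depend on $G$.

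**Claim 5.3.** *Let $X^+\subseteq S\subseteq D_G$.*

1. *If $S$ contains no edge of $G$, then $D_G|_S$ is negative.*
2. *If $S$ contains a left vertex $u$ and, for each $i\ge2$, at least $\tau_i$ elements of column $i$ linked to $u$, then $D_G|_S$ is a support.*

*Proof.* In the first case, $D_G|_S$ is a substructure of $[w'\sigma^m\lambda^nw'']$. In the second, keep only $X^+$, the vertex $u$, and exactly $\tau_i$ of those elements in column $i$. In each column they lie after the elements of $w'$ and before those of $w''$, so we obtain a copy of $[w'\tau w'']$. Both statements now follow from (3). ∎

**Shapley values.** Make everything except the vertices of $G$ exogenous. Each left vertex lacks just one linked element, in column $\ell$. By Claim 5.3, a coalition wins iff it contains an edge of $G$. So $\mathrm{SVC}^c_q$ is #P-hard by Lemma 3.1(4).

**Counting without exogenous constants.** We reduce from counting minimum vertex covers in bipartite graphs. Replace every vertex of the input graph by two non-adjacent twins, and call the result $G$. A minimal vertex cover of $G$ contains both twins or neither, so the number of minimum covers is unchanged. Their size $\mu$ is computable in polynomial time, as $G$ is bipartite.

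Make only $X^+$ exogenous in $D_G$. We claim that the sets $Z$ of $\mu$ players whose complement loses are exactly the minimum covers of $G$. Every minimum cover has this property, by Claim 5.3(1).

Conversely, given such a set $Z$, obtain $Z^*$ by replacing each leaf in $Z$ by the centre of its star. By Claim 5.3(2), $Z^*$ is a vertex cover. Hence $|Z^*|=|Z|=\mu$, and $Z$ meets each star at most once.

Suppose $Z$ contains a leaf of the star of $u$. Since $Z^*$ is a minimal cover, $u$ has a neighbour outside $Z^*$, and therefore two such neighbours. So the complement of $Z$ contains $u$ and at least $(j-1)+2=\tau_\ell$ elements of column $\ell$ linked to $u$. Thanks to the spare leaves, it also contains $\tau_i$ leaves of $u$ in each column $2\le i<\ell$. It therefore wins, a contradiction. Thus $Z=Z^*$, which proves the claim.

Finally, Lemma 3.1(2) removes the constantly many exogenous constants. So $\mathrm{FMC}^c_q$ is #P-hard. ∎

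### 5.4 Proof of Lemma 4.5

A query that is not $\forall^*\exists$ need not have a loose support, so we use a weaker witness of hardness.

Take a finite structure $W$ with distinct elements $a_1,\dots,a_d,b_1,\dots,b_d\notin C$. Take pairwise disjoint sets $\Delta_{ij}$ of potential facts over $W$, for $i,j\in[d]$, such that each fact of $\Delta_{ij}$ contains $a_i$ and $b_j$. For $L\subseteq[d]^2$, let $W_L$ be obtained by toggling the presence of all facts in $\bigcup_{(i,j)\in L}\Delta_{ij}$. Let $W^\circ$ be $W$ without the $a_i$ and $b_j$. These data form a *$d$-gadget* if:

- **(G1)** $\delta:=\sum_{L\subseteq[d]^2}(-1)^{|L|}\,[W_L\text{ is negative}]$ is nonzero;
- **(G2)** some one-element extension of $W^\circ$ is a support.

The sum $\delta$ is a relational version of the alternating enumerator used for counting induced subgraphs. The reduction in the next claim follows that approach [4, 6].

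**Claim 5.4.** *If $q$ is decidable and has a $d$-gadget for every $d$, then the conclusion of Lemma 4.5 holds.*

*Proof.* Given $H$ and $d$, find a $d$-gadget by exhaustive search. Replace each $a_i$ by a class $\{a_i\}\times V(H)$ and each $b_j$ by a class $\{b_j\}\times V(H)$. Let $\pi$ be the projection back to $W$. Call a pair $(a_i,u),(b_j,v)$ *good* if either $i=j$ and $u=v$, or $i\ne j$ and $uv\in E(H)$.

For $L\subseteq[d]^2$, define a database $D_L$ whose facts have at most one element in each class. Such a fact $\alpha$ is present iff exactly one of the following holds:

- $\pi(\alpha)$ is a fact of $W$;
- $\pi(\alpha)\in\Delta_{ij}$ for some $(i,j)\in L$, and the elements of $\alpha$ above $a_i$ and $b_j$ form a good pair.

Let $S$ be a transversal of the $2d$ classes, and let $g(S)\subseteq[d]^2$ index its good pairs. Then $D_L|_{W^\circ\cup S}\cong W_{L\cap g(S)}$. The sum $\sum_L(-1)^{|L|}[W_{L\cap g(S)}\text{ is negative}]$ is $\delta$ if $g(S)=[d]^2$, and cancels to $0$ otherwise. Transversals with $g(S)=[d]^2$ correspond to ordered $d$-cliques. So if $n_L$ counts the losing transversals in $D_L$ with $W^\circ$ exogenous, then

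$$\sum_L(-1)^{|L|}n_L=\delta\cdot d!\cdot\#\{d\text{-cliques of }H\}.$$

By Lemma 3.1(2), applied to the classes and to the singletons of $W^\circ$, each $n_L$ is obtained from $2^{|W|}$ calls to $\mathrm{FMC}^c_q$ with size $|W|$.

For $\mathrm{SVC}^c_q$, it suffices to compute the losing polynomial $F$ of each instance obtained from $D_L$ by deleting classes, with $W^\circ$ exogenous. We use the duplication argument of [1]. Add $N+1$ new players, each with the type over $W^\circ$ given by (G2). Every coalition containing one of them wins, so each has Shapley value $\int_0^1(1-t)^NF(t)\,dt$. Lemma 3.1(3) recovers $F$. ∎

It remains to construct gadgets. If $q$ has a loose support, take $W=[w'\sigma^{d+1}\lambda^dw'']$ from Section 5.3. Let the $a_i$ be the first $d$ middle centres and the $b_j$ the middle loners. Let $\Delta_{ij}$ be the set of facts changed by linking $a_i$ to $b_j$. By Claim 5.3, $W_L$ is negative iff $L=\varnothing$, so $\delta=1$. A new loner linked to the remaining middle centre gives (G2).

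**From now on, assume that $q$ has no loose support.**

By Lemma 4.2(4), some negative structure has no kernel. We extend it to a negative structure $U$ that is existentially closed, in the following sense:

- **(EC)** If $U\cup\{b\}$ is a negative one-element extension of $U$, then $\mathrm{tp}(b/X)\in T(U,X)$ for every finite substructure $X$ of $U$.

This is the usual chain construction. Go through all pairs of a finite substructure and a type over it, including the pairs that appear along the way. Add a realization of the type whenever this can be done while staying negative. The union of the chain is negative and satisfies (EC). By Lemma 4.2(2), it still has no kernel.

A *slot* is a potential fact over $U\cup\{*\}$ that contains $*$. Let $\Lambda$ be the set of slots. Each $p\subseteq\Lambda$ describes a one-element extension of $U$, and restricts to a type $p|_X$ over each finite $X$. Let $P$ be the set of those $p$ whose extension is negative. We give $2^\Lambda$ the product topology. Since supports are finite, $P$ is closed.

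**Claim 5.5.** *For every finite substructure $X$ of $U$, we have $\{p|_X:p\in P\}=T^\infty(U,X)$. Moreover, $P$ is not clopen.*

*Proof.* Let $p\in P$. Applying (EC) to larger and larger supersets of $X$ gives infinitely many realizations of $p|_X$.

Conversely, let $v_1,v_2,\dots$ be distinct realizations of one type over $X$. Let $p_n$ be the set of slots that become facts of $U$ when $*$ is replaced by $v_n$, and let $p$ be the limit of a convergent subsequence. For each finite $Y\supseteq X$, we have $p|_Y=\mathrm{tp}(v_n/Y)$ for some $n$. So $p\in P$, and $p$ extends the given type.

Suppose $P$ is clopen. Then membership of $p$ in $P$ depends only on $p|_X$ for some finite $X$. Let $Y$ be $X$ together with the finitely many elements whose type over $X$ is not in $T^\infty(U,X)$. If $v\notin Y$, then every $p$ extending $\mathrm{tp}(v/Y)$ lies in $P$, so $\mathrm{tp}(v/Y)\in T^\infty(U,Y)$. Hence $T(U,Y)=T^\infty(U,Y)$. As no support is loose, $Y$ is a kernel of $U$, a contradiction. ∎

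Let $h$ be the indicator function of $P$. For a finite set $I$ of slots, put

$$\partial_Ih(p)=\sum_{J\subseteq I}(-1)^{|J|}\,h(p\mathbin\triangle J).$$

**Claim 5.6.** *For every $m$ there are $p$ and $I$ with $|I|=m$ and $\partial_Ih(p)\ne0$.*

*Proof.* Suppose all differences of order $m$ vanish. Then so do those of higher order. For $p\subseteq\Lambda$, let $E_p$ be the set of finite modifications of $p$. It is dense in $2^\Lambda$.

On each finite subcube through $p$, the function $h$ has degree less than $m$. By the Nisan–Szegedy theorem, it depends there on at most $m2^m$ slots. Any finitely many slots that influence $h$ on $E_p$ already do so within one such subcube. So the restriction of $h$ to $E_p$ depends on finitely many slots. In other words, $P\cap E_p=O_p\cap E_p$ for some clopen set $O_p$.

Since $E_p$ is dense and $P$ is closed, $O_p\subseteq P$. For any $p'$, it follows that $O_p\cap E_{p'}\subseteq P\cap E_{p'}\subseteq O_{p'}$, and density gives $O_p\subseteq O_{p'}$. So all the $O_p$ equal one clopen set $O$. As $p\in P$ iff $p\in O_p$, we get $P=O$. This contradicts Claim 5.5. ∎

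We can now build a $d$-gadget. Since $P\ne2^\Lambda$, some finite substructure $X_0$ of $U$ has a one-element extension that is a support. Apply Claim 5.6 with $m$ larger than the number of slots over any set of $|X_0|+dr$ elements. Choose slots $\alpha_1,\dots,\alpha_d\in I$ greedily, so that $\alpha_i$ contains an element $a_i\in U$ that occurs neither in $X_0$ nor in an earlier slot.

Put $I'=\{\alpha_1,\dots,\alpha_d\}$. A value of $\partial_Ih$ is a signed sum of values of $\partial_{I'}h$. So $\eta=\partial_{I'}h(p)$ is nonzero for some $p$.

Choose a finite substructure $Y$ of $U$ containing $X_0$ and all elements of $U$ in the $\alpha_i$. Take it large enough that, for each $J\subseteq I'$ with $p\mathbin\triangle J\notin P$, the extension of $Y$ by an element of type $(p\mathbin\triangle J)|_Y$ is a support. Let $W$ be $Y$ together with new elements $b_1,\dots,b_d$ of type $p|_Y$, with no fact containing two of them. Let $\Delta_{ij}$ contain just $\alpha_i$ with $*$ replaced by $b_j$.

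For $L\subseteq[d]^2$, put $L_j=\{\alpha_i:(i,j)\in L\}$. If some $p\mathbin\triangle L_j$ lies outside $P$, then $W_L$ is a support by the choice of $Y$. Otherwise $W_L$ is a $(Y,T^\infty(U,Y))$-structure by Claim 5.5, and it is negative because no support is loose. Therefore

$$\delta=\sum_L\prod_{j=1}^d(-1)^{|L_j|}\,h(p\mathbin\triangle L_j)=\eta^d\ne0.$$

This is (G1), and (G2) holds because $X_0\subseteq W^\circ$. Claim 5.4 completes the proof. ∎

## 6 Extensions and Variants

### 6.1 No Exogenous Constants

**Proposition 6.1.** *If $q$ is $C$-hom-closed or connected, and is not $\forall^*\exists$, then $\mathrm{SVC}^{\mathsf n,c}_q$ is #P-hard.*

*Proof.* In the hom-closed case, take $M_G$ from the proof of Theorem 4.6 and make all its constants players, including those in $C$. If a coalition omits a constant of $M$ other than $a,b$, or contains no edge of $G$, then its facts map homomorphically into a proper subset of $M$, so it loses. Every other coalition contains a copy of $M$. This is an edge game, and Lemma 3.1(4) applies.

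In the connected case, we reduce from $\mathrm{FMC}^c_q$. Let $M$ be a support with the least number $s$ of elements. We have $s\ge1$, as $q$ is not always true. Given an instance with $n$ players and losing polynomial $F=\sum_kf_kt^k$, add $N+1$ disjoint copies of $M$. A coalition wins iff its old part wins or it contains a whole copy. So each new constant has Shapley value

$$\int_0^1t^{s-1}(1-t^s)^NF(t)\,dt.$$

A triangular change of basis turns these values, for $0\le N\le n$, into the sums $\sum_kf_k/(s(N+1)+k)$. This system has a Cauchy matrix and hence determines $F$. ∎

### 6.2 Deciding the Criterion

**Proposition 6.2.** *It is decidable whether a given UCQ¬ is $\forall^*\exists$.*

*Proof.* By Lemma 4.2(5) and the proof of Theorem 4.6, we must decide whether there is a loose support. Let $s\geq 1$ bound the number of variables in a disjunct. If $B$ is loose over $X$, it has a substructure $B'$ that is a support with at most $s$ elements outside $C$. Then $B'$ is loose over $X\cap B'$. So there are finitely many candidates $(B,X)$ to examine.

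The proof of Claim 5.2 does not use minimality. Hence a candidate is loose iff some pattern set $\Pi$ gives negative arrays with the required structure on $X$ and the required column types. By boundedness, all $\Pi$-arrays are negative iff the one with columns of height $s$ is. ∎

### 6.3 Constants Versus Facts

**Proposition 6.3.** *If $q$ is $\forall^*\exists$, then its probability on tuple-independent databases and the Shapley values of facts are computable in polynomial time. Hence, assuming FPT ≠ #W[1], a decidable extension-closed query with $\mathrm{SVC}^c_q\in\mathrm{FP}$ is also tractable for facts.*

*Proof.* View the random database as a structure on a fixed domain, namely $C$ and all constants of the input. By (2), it has summary $A$ iff it induces $A$ on the domain of $A$ and every other element is dominated. These events concern pairwise disjoint sets of facts of bounded size, so their joint probability is easy to compute. Sum over the polynomially many summaries that are supports. Shapley values of facts reduce to probabilistic evaluation [3], and the last sentence follows from Theorem 4.1. ∎

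The converse fails unless FP = #P: the query $\exists x,y\,R(x,y)$ is tractable for facts [11] and #P-hard for constants.

### 6.4 A Monotone Query of Intermediate Complexity

**Proposition 6.4.** *There is a constant-free monotone query $q$, decidable in polynomial time, such that $\mathrm{SVC}^c_q$ is #W[1]-hard and is solvable in time $n^{O(\log n)}$. Under ETH, this problem is neither in FP nor #P-hard.*

*Proof.* Use a unary relation that marks *roots* and a binary edge relation. Let $R_i(D)$ be the set of constants reachable from a root in at most $i$ steps, with $R_{-1}=\varnothing$. Put $f(0)=1$ and $f(i+1)=2^{f(i)}$. Let $q$ say that $|R_i(D)|>f(i)$ for some $i\ge0$. This query is monotone and decidable in polynomial time.

For $i\ge1$, take a directed path on $i$ constants that starts at a root, and give its last constant $f(i)+1-i$ new successors. This is a support, and none of its proper substructures is. So $q$ is not bounded. By Lemma 4.3 it is not $\forall^*\exists$, and Theorem 4.1 gives #W[1]-hardness.

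For the algorithm, let $n=|V|\ge3$, and let $m$ be least with $f(m)\ge n$. Only the indices $i<m$ matter, and $f(m-2)<\log_2n$. Group the sets $S$ with $V_{\mathsf x}\subseteq S\subseteq V$ and $D|_S\not\models q$ by the value $Y=R_{m-2}(D|_S)$. There are $n^{O(\log n)}$ candidates $Y$. Keep those with $R_{m-2}(D|_Y)=Y$ and $|R_i(D|_Y)|\le f(i)$ for $0\le i\le m-2$.

A set $S\supseteq Y\cup V_{\mathsf x}$ belongs to the group of $Y$ iff $S\setminus Y$ contains no root, no successor of $R_{m-3}(D|_Y)$, and at most $f(m-1)-|Y|$ successors of $Y$. The number of such sets of each size is a sum of products of binomial coefficients. Lemma 3.1(1) then gives the Shapley values.

Finally, ETH excludes both FPT = #W[1] and a quasi-polynomial algorithm for a #P-hard problem. ∎

### 6.5 Hereditary Graph Properties

A graph property is *hereditary* if it is closed under isomorphism and induced subgraphs. It is *nontrivial* if it holds for arbitrarily large graphs and fails for some graph. The following result is the #P counterpart of the NP-hardness in [10] and the #W[1]-hardness in [6]. We know of no earlier proof that covers all such properties.

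**Corollary 6.5.** *Let $\Phi$ be a nontrivial hereditary graph property. Given a graph and a number $k$, it is #P-hard to count the sets of $k$ vertices that induce a graph with property $\Phi$.*

*Proof.* A database over a unary relation $A$ and a binary relation $E$ defines a graph on its $A$-marked constants, in which distinct $u,v$ are adjacent if $E(u,v)$ or $E(v,u)$ holds. Let $q$ say that this graph fails $\Phi$. Then $q$ is extension-closed. Unmarked constants have no influence on $q$, so $\mathrm{FMC}^c_q$ reduces to the stated problem.

By Ramsey's theorem, $\Phi$ holds for all cliques or for all edgeless graphs. So some negative structure realizes the type $\{A(*)\}$ over $\varnothing$ infinitely often. Every graph that fails $\Phi$ is thus a loose support, and Lemma 4.4 applies. ∎

## 7 Discussion

For decidable extension-closed queries, and assuming FPT ≠ #W[1], the tractability of the Shapley value of constants is determined by a quantifier prefix. The proof identifies two sources of hardness. A loose support encodes arbitrary bipartite graphs with linear overhead in the number of constants, which gives #P-hardness. Without one, a query can still impose constraints that reach beyond every finite kernel. These give #W[1]-hardness, and Proposition 6.4 shows that under ETH they need not give #P-hardness.

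Several questions remain open. Outside the hom-closed and connected cases, our Shapley lower bounds use exogenous constants, and we do not know whether this can be avoided, even for UCQ¬. Our instances may also choose their players freely. If only designated columns supply players, as in the authors-and-papers example of [1], more queries become tractable and a different classification is needed. Finally, without extension-closure even nontrivial properties of undirected graphs can be easy to count [2], and our methods do not cover that case.
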